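# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR TIKHONOV REGULARIZED ESTIMATION OF STRUCTURAL QUANTILE EFFECTS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Gagliardini and Scaillet (2012) that their Sobolev-penalized kernel estimator of a structural quantile effect is asymptotically normal at points of typical variance. We use only part of their hypotheses: a smooth density, an identified interior parameter, an injective derivative, a source condition, restrictions on the kernel and the tuning rates, and a bound on the regularization bias relative to the integrated variance. The proof compares the criterion at the estimate and at the truth, and then evaluates the first-order condition in one direction. We also show that the original hypotheses cannot all hold together, and we construct a model that satisfies the reduced list.

KEYWORDS: Instrumental quantile regression, nonlinear inverse problem, Tikhonov regularization, Bahadur representation.

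## 1. INTRODUCTION

LET $Y=g(X,U)$, where $g$ is strictly increasing in its second argument and $U$ is uniform on $(0,1)$ and independent of an instrument $Z$. The regressor $X$ may be endogenous. For a fixed $\tau\in(0,1)$, the structural quantile effect $\varphi_0=g(\cdot,\tau)$ solves

$$P[Y\le\varphi_0(X)\mid Z]=\tau. \tag{1.1}$$

This equation is nonlinear and ill-posed. Gagliardini and Scaillet (GS, 2012) estimate its solution by kernel minimum distance with a Sobolev penalty. Their main theorem, Proposition 3, states conditions under which this quantile Tikhonov regularized (Q-TiR) estimator is pointwise asymptotically normal.

Our contribution is a short, self-contained proof of both conclusions of that theorem from a subset of its hypotheses (Assumptions 1–4, A.1 and A.2 below, and their conditions on bias and typical points). The proof in GS inverts estimated operators, bounds large deviations of the estimator, and expands its mean integrated square error. It rests on their Lemmas A.4–A.11 and on further lemmas in a supplement. We need none of these steps. One inequality, which follows from injectivity, makes the nonlinearity negligible. One scalar identity then gives the Bahadur representation, and two lemmas control the sampling errors.

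Dropping hypotheses matters here. We show that Assumption 4(iii) of GS contradicts their rate conditions, so that no model satisfies their theorem as printed. Our proof uses neither that assumption nor the contradiction, and we give a model to which it applies.

The model comes from Chernozhukov and Hansen (2005) and Chernozhukov, Imbens, and Newey (2007). Horowitz and Lee (2007) and Chen and Pouzo (2012) obtain convergence rates. Chen and Pouzo (2015) prove asymptotic normality for a different estimator, built on slowly growing finite-dimensional sieves. For the Q-TiR estimator we know of no proof other than that of GS.

Our tools have precedents. The comparison of criterion values under a source condition is due to Engl, Kunisch, and Neubauer (1989). They require a small source element, a requirement that Ito and Jin (2011) weaken. We remove it in the present model by an inequality of the type of Ehrling (1954). Perturbing a criterion along a Riesz representer is the method of Shen (1997) and Chen and Pouzo (2015). Shang and Cheng (2013) build the penalty into the scalar product, as we do, to obtain a Bahadur representation for smoothing splines. The consistency argument is that of GS, who credit its compactness step to V. Chernozhukov. The bias bound follows Carrasco, Florens, and Renault (2007), and Lemma A.2 is a projection argument in the manner of Hoeffding (1948).

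Section 2 defines the estimator, Section 3 gives preliminary rates, and Section 4 derives the limit law and compares the two lists of hypotheses. The Appendix contains the regularity conditions and the proofs.

## 2. THE Q-TIR ESTIMATOR

The vector $(X,Y,Z)$ takes values in $[0,1]^2\times\mathcal Z$, where $\mathcal Z=[0,1]^{d_Z}$. It has a density $f$, with marginal $f_Z$ and smoothness order $m\ge2$. As in GS, we observe $S_i=(X_i,Y_i,Z_i^*)$, $i\le T^*$, and $Z_1,\dots,Z_T$ are the instruments that fall in $\mathcal Z$ (Assumption A.1). Put $d=d_Z+2$ and $\bar\tau=\tau(1-\tau)$.

Let $\|\cdot\|$ be the norm of $L^2[0,1]$. Let $H$ be the Sobolev space of order $1\le l\le\infty$, with $\|\varphi\|_H^2=\sum_{s=0}^la_s\|\nabla^s\varphi\|^2$. Here $a_s=1$ if $l<\infty$, and $a_s=1/s!$ otherwise. Closed balls of $H$ are compact in $L^2[0,1]$, and

$$\|\varphi\|_\infty^2\le2(\|\varphi\|^2+\|\nabla\varphi\|^2)\le2\|\varphi\|_H^2. \tag{2.1}$$

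For functions on $\mathcal Z$ we use the scalar products

$$\langle u,u'\rangle_Z=\frac{E[u(Z)u'(Z)]}{\bar\tau},\qquad \langle u,u'\rangle_T=\frac1{T\bar\tau}\sum_{t=1}^Tu(Z_t)u'(Z_t).$$

The conditional moment and its derivative at $\varphi_0$ are

$$M(\varphi)(z)=\frac1{f_Z(z)}\int_0^1\!\!\int_{-\infty}^{\varphi(x)}f(x,y,z)\,dy\,dx-\tau,\qquad Av(z)=\frac1{f_Z(z)}\int_0^1f(x,\varphi_0(x),z)v(x)\,dx.$$

With a kernel $K$ and a bandwidth $h=h_T$, let

$$\hat f(s)=\frac1{Th^d}\sum_{i=1}^{T^*}K\Big(\frac{S_i-s}h\Big),\qquad \hat f_Z(z)=\iint\hat f(x,y,z)\,dx\,dy.$$

Define $\hat M$ like $M$, with $\hat f,\hat f_Z$ in place of $f,f_Z$. Its directional derivative at $\varphi$ is

$$\hat A_\varphi v(z)=\frac1{\hat f_Z(z)}\int_0^1\hat f(x,\varphi(x),z)v(x)\,dx.$$

For $\lambda=\lambda_T>0$ and a parameter set $\Theta\subset H$, the Q-TiR estimator $\hat\varphi$ is any measurable minimizer over $\Theta$ of

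$$L_T(\varphi)=\|\hat M(\varphi)\|_T^2+\lambda\|\varphi\|_H^2.$$

We write $\Delta=\hat\varphi-\varphi_0$.

**ASSUMPTION 1:** *The set $\Theta$ is closed in $(H,\|\cdot\|)$, and $\varphi_0$ is an interior point of $\Theta$ in that space. It is the only solution of $M(\varphi)=0$ in $\Theta$.*

**ASSUMPTION 2:** *The operator $A$ is injective on $H$.*

Let $A^*$ be the adjoint of $A$ for $\langle\cdot,\cdot\rangle_H$ and $\langle\cdot,\cdot\rangle_Z$. Since $A$ has a bounded kernel, $A^*A$ is compact. Hence $H$ has an orthonormal basis of eigenfunctions $\phi_j$ of $A^*A$, with positive eigenvalues $\nu_j\searrow0$.

**ASSUMPTION 3:** *For some $\delta\in(1/2,1]$, $\sum_j\nu_j^{-2\delta}\langle\phi_j,\varphi_0\rangle_H^2<\infty$.*

**ASSUMPTION 4:** *The tuning sequences are deterministic, with $h_T\asymp T^{-\eta}$ and $\lambda_T\asymp T^{-\gamma}$, where*

$$0<\eta<\frac1{d_Z+4},\qquad 0<\gamma<\frac12\min\{1-\eta(d_Z+1),\,m\eta\}.$$

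We use Assumption 4 through its consequences

$$\frac{\log T}{Th^{d_Z+1}}=o(\lambda^2),\qquad h^m=o(\lambda^2),\qquad\frac{\log T}{Th^{d_Z+4}}=o(1). \tag{2.2}$$

In particular, $T^{-1/2}=o(\lambda)$.

## 3. CONSISTENCY AND PRELIMINARY RATES

By (2.1) and Bessel's inequality, $\sum_j\phi_j(x)^2\le2$. For $\varphi=\sum_jc_j\phi_j$ and $\mu>0$, the Cauchy–Schwarz inequality gives

$$\varphi(x)^2\le\sum_j(\mu+\nu_j)c_j^2\,\sum_j\frac{\phi_j(x)^2}{\mu+\nu_j}.$$

Integrating over $x$, we obtain

$$\|\varphi\|^2\le\omega(\mu)\Big(\|\varphi\|_H^2+\frac{\|A\varphi\|_Z^2}{\mu}\Big),\qquad\omega(\mu):=\sum_j\frac{\mu\,\|\phi_j\|^2}{\mu+\nu_j}. \tag{3.1}$$

By dominated convergence, $\omega(\mu)\to0$ as $\mu\to0$. The nonlinearity of $M$ is quadratic in the $L^2$ norm, so the small factor $\omega$ lets us absorb it. No rate for $\omega$ is needed.

**PROPOSITION 1:** *Under Assumptions 1–4, A.1 and A.2,*

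$$\|\hat M(\hat\varphi)\|_T=O_p(\lambda),\qquad\|\Delta\|_H=O_p(\sqrt\lambda),\qquad\|\Delta\|=o_p(\sqrt\lambda).$$

## 4. ASYMPTOTIC DISTRIBUTION

### 4.1. *The First-Order Condition in One Direction*

The bias, variance and integrated variance in GS are

$$\mathcal B_T=-\lambda(\lambda+A^*A)^{-1}\varphi_0,\qquad\sigma_T^2(x)=\sum_j\frac{\nu_j\,\phi_j(x)^2}{(\lambda+\nu_j)^2},\qquad V_T=\frac1T\int_0^1\sigma_T^2(x)\,dx.$$

Since $\lambda/(\lambda+\nu_j)\le(\lambda/\nu_j)^\delta$, Assumption 3 and (2.1) give

$$\|\mathcal B_T\|_\infty=O(\lambda^\delta). \tag{4.1}$$

For $x\in[0,1]$, let $v_x=\sum_j\phi_j(x)\phi_j/(\lambda+\nu_j)$. Expanding in the basis $(\phi_j)$ shows that, for all $\varphi\in H$,

$$\varphi(x)=\langle A\varphi,Av_x\rangle_Z+\lambda\langle\varphi,v_x\rangle_H,\qquad\mathcal B_T(x)=-\lambda\langle\varphi_0,v_x\rangle_H. \tag{4.2}$$

Moreover, uniformly in $x$,

$$\|Av_x\|_Z=\sigma_T(x)\le\lambda^{-1/2},\qquad\|v_x\|_H\le\sqrt2/\lambda,\qquad\|v_x\|=o(1/\lambda). \tag{4.3}$$

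The first two bounds follow from $\sum_j\phi_j(x)^2\le2$. The third follows from them and (3.1) with $\mu=\lambda$.

By Proposition 1, $\hat\varphi$ is interior to $\Theta$ with probability approaching one (w.p.a.1). Differentiating $L_T$ in the direction $v_x$ then gives

$$\langle\hat M(\hat\varphi),\hat A_{\hat\varphi}v_x\rangle_T+\lambda\langle\hat\varphi,v_x\rangle_H=0.$$

Combining this with (4.2) for $\varphi=\Delta$ yields, for all $x$, the exact identity

$$\Delta(x)-\mathcal B_T(x)=\langle A\Delta,Av_x\rangle_Z-\langle\hat M(\hat\varphi),\hat A_{\hat\varphi}v_x\rangle_T. \tag{4.4}$$

### 4.2. *Bahadur Representation*

Let $\zeta=\hat f_Z\hat M(\varphi_0)/f_Z$, which is linear in $\hat f$, and put $\ell_T(x)=-\langle\zeta,Av_x\rangle_T$. In (4.4), $\hat M(\hat\varphi)$ is close to $\zeta+A\Delta$. The terms in $A\Delta$ cancel, and $\ell_T(x)$ remains.

**PROPOSITION 2:** *Under Assumptions 1–4, A.1 and A.2,*

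$$\|\hat\varphi-\varphi_0-\mathcal B_T-\ell_T\|_\infty=o_p(\lambda^\delta+V_T^{1/2}).$$

### 4.3. *Asymptotic Normality*

Following GS, a sequence of points $x=x_T\in[0,1]$ is *typical* if $V_T=O(\sigma_T^2(x)/T)$. Such sequences always exist, because $V_T$ is the average of $\sigma_T^2(x)/T$.

**PROPOSITION 3:** *Let Assumptions 1–4, A.1 and A.2 hold, and let $\lambda^{2\delta}=O(V_T)$. Along every typical sequence $x$,*

$$\frac{\sqrt T}{\sigma_T(x)}\big(\hat\varphi(x)-\varphi_0(x)-\mathcal B_T(x)\big)\xrightarrow{d}N(0,1).$$

*If $\lambda^{2\delta}=o(V_T)$, the same holds with $\mathcal B_T(x)$ omitted.*

### 4.4. *Comparison With the Original Hypotheses*

Proposition 3 contains Proposition 3 of GS. Our Assumptions 1, 2, 3, A.1 and A.2 follow from their Assumptions 1 (with their standing condition on $\Theta$), 3, 4(i), A.1 and A.2, respectively. Our Assumption 4 follows from their condition (a), and $\lambda^{2\delta}=O(V_T)$ is the first half of their condition (b). We do not use their Assumptions 2, 4(ii), 4(iii) and A.3–A.5, their condition (c), or the second half of (b).

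Their Assumption 4(iii) requires, for some $c>0$ and $a\in(0,1/2)$,

$$\Gamma(\lambda):=\inf_{\varphi\in H,\ \|\varphi\|=1}\big(\|A\varphi\|_Z^2+\lambda\|\varphi\|_H^2\big)\ge c\lambda^a,$$

and their condition (a) also imposes $\gamma<1/(2(1+a))$. The next result plays no part in the proof of Proposition 3.

**PROPOSITION 4:** (i) *Under Assumptions 2 and A.1, $TV_T\le C/\Gamma(\lambda)^2$ for a constant $C$. Hence, if $\Gamma(\lambda)\ge c\lambda^a$ and $\lambda\asymp T^{-\gamma}$ with $0<\gamma<1/(2(1+a))$, then $\lambda^{2\delta}=O(V_T)$ fails for every $\delta\le1$.*

(ii) *There are a model and tuning sequences that satisfy all hypotheses of Proposition 3, including $\lambda^{2\delta}=o(V_T)$.*

REMARK 1: GS check the compatibility of their rates in their Remark 3, where $TV_T\asymp\lambda^{-1}\log(1/\lambda)^{-\beta}$. By part (i), their Assumption 4(iii) fails in that setting. Proposition 3 above does not face this obstruction.

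## APPENDIX: REGULARITY CONDITIONS AND PROOFS

### A.1. *Assumptions and Conventions*

**ASSUMPTION A.1:** *The $S_i$ are i.i.d. copies of $(X,Y,Z^*)$. Their density belongs to $C^m(\mathbb R^d)$, $m\ge2$, and vanishes unless $(x,y)\in[0,1]^2$. The density of $Z^*$ is bounded away from zero on $\mathcal Z$. The law of $(X,Y,Z)$ is the conditional law given $Z^*\in\mathcal Z$.*

**ASSUMPTION A.2:** *The kernel $K$ on $\mathbb R^d$ is Lipschitz and compactly supported. It integrates to one, and its moments of orders $1,\dots,m-1$ vanish.*

Let $p=P[Z^*\in\mathcal Z]\in(0,1)$, and extend $f$ to $\mathbb R^d$ as the density of $S_i$ divided by $p$. We condition on the indicators $1\{Z_i^*\in\mathcal Z\}$ and list first the $T$ observations with instrument in $\mathcal Z$. The $S_i$ remain independent, and their densities sum to

$$Tf\cdot\big(1+\theta\,1\{z\notin\mathcal Z\}\big),\qquad\theta=\frac{pT^*-T}{(1-p)T}. \tag{A.1}$$

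Unconditionally $\theta=O_p(T^{-1/2})$. It therefore suffices to argue along deterministic sequences $(T,T^*)$ with $\theta=O(T^{-1/2})$, and we do so. Then $T^*=O(T)$.

Write $w=(x,y)$ and $D=[-1,2]^2$. For small $h$, $\hat f$ vanishes when $w\notin D$. Thus $\zeta=\hat N/f_Z$, where

$$\hat N(z)=\int\rho(w)\hat f(w,z)\,dw,\qquad\rho(w)=1_D(w)\big(1\{x\in[0,1],\,y\le\varphi_0(x)\}-\tau\big).$$

(If $\hat f$ is integrated only over $[0,1]^2$ in the definition of $\hat f_Z$, then $\rho$ changes only outside that square and the proofs are the same.) By (1.1), for $z\in\mathcal Z$,

$$E[\rho(X,Y)\mid Z=z]=0,\qquad E[\rho(X,Y)^2\mid Z=z]=\bar\tau. \tag{A.2}$$

We write $\|\cdot\|_2$ for Lebesgue $L^2$ norms, so that $\|u\|_2\asymp\|u\|_Z$ on $\mathcal Z$. The constants $C,c>0$ and the $O_p$ and $o_p$ factors never depend on the points or functions that appear with them.

### A.2. *Two Sampling Lemmas*

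Both lemmas hold under (1.1) and Assumptions 4, A.1 and A.2. Their sup norms are over $z\in\mathcal Z$.

**LEMMA A.1:** *W.p.a.1, $\hat f_Z$ is bounded away from zero on $\mathcal Z$. Moreover, for all $\varphi,v\in H$:*

(i) $\|\zeta\|_\infty=o_p(\lambda)$ *and* $\|\hat M(\varphi_0)-\zeta\|_\infty=o_p(\lambda^2)$;

(ii) $\|(\hat A_\varphi-A)v\|_\infty\le O_p(1)\|\varphi-\varphi_0\|\|v\|+o_p(\lambda)\|v\|_H$;

(iii) $|\langle A\varphi,Av\rangle_T-\langle A\varphi,Av\rangle_Z|\le o_p(\lambda)\|\varphi\|\|v\|$;

(iv) $\big|\|\hat M(\varphi)\|_T^2-\|M(\varphi)\|_Z^2\big|\le o_p(1)$.

PROOF: We start with the usual uniform bound for kernel averages. Let $G_t$, with $t$ in a fixed box, be functions supported in a fixed compact subset of $\mathbb R^d$. Suppose that $|G_t|\le Cb$ and $\int|G_t|\le C$, where $1\le b=o(T/\log T)$, and that $G_t$ is $T^C$-Lipschitz in $t$. Then

$$\sup_t\Big|\frac1T\sum_{i\le T^*}\big(G_t(S_i)-EG_t(S_i)\big)\Big|=O_p\Big(\sqrt{b\log T/T}\Big).$$

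Indeed, the variances sum to at most $CTb$. Bernstein's inequality bounds the probability that the centered sum exceeds $y$ in absolute value by $2\exp\{-cy^2/(Tb+by)\}$. Take for $y$ a large multiple of $\sqrt{Tb\log T}$, and apply a union bound over a grid of polynomial size.

Put $K_s=h^{-d}K((\cdot-s)/h)$. We apply the bound to the following families, with $(x,y),(x,y')\in D$, $x'\in[0,1]$ and $z\in\mathcal Z$.

| Family | $b$ |
|---|---|
| $K_{(x,y,z)}$ | $h^{-d}$ |
| $\int_DK_{(w,z)}\,dw$ and $\int\rho(w)K_{(w,z)}\,dw$ | $h^{-d_Z}$ |
| $\int_0^{x'}K_{(x,\varphi_0(x),z)}\,dx$ | $h^{-d_Z-1}$ |
| $h\,(K_{(x,y,z)}-K_{(x,y',z)})/(\lvert y-y'\rvert+T^{-1})$ | $h^{-d}$ |

By (A.1) and Taylor's formula, $E\hat f-f=O(h^m+T^{-1/2})=o(\lambda)$ uniformly on $\mathbb R^2\times\mathcal Z$. Also $E\hat f$ is Lipschitz in $y$, with a bounded constant. Let $I(x',z)=\int_0^{x'}(\hat f-f)(x,\varphi_0(x),z)\,dx$. With (2.2) and (A.2), the first three rows give

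$$\sup|\hat f-f|=o_p(1),\qquad\|\hat f_Z-f_Z\|_\infty+\|\hat N\|_\infty=o_p(\lambda),\qquad\sup|I|=o_p(\lambda).$$

The last row gives

$$|\hat f(x,y,z)-\hat f(x,y',z)|\le O_p(1)\big(|y-y'|+T^{-1}\big).$$

This extends to all real $y,y'$, since $\hat f$ vanishes off $D$.

The claim on $\hat f_Z$ and part (i) follow, because $\hat M(\varphi_0)-\zeta=\zeta(f_Z-\hat f_Z)/\hat f_Z$. For (ii), integration by parts gives

$$\begin{aligned}\hat f_Z\,(\hat A_\varphi-A)v={}&\int_0^1\big[\hat f(x,\varphi(x),z)-\hat f(x,\varphi_0(x),z)\big]v(x)\,dx\\&+I(1,z)v(1)-\int_0^1I(x,z)\nabla v(x)\,dx+(f_Z-\hat f_Z)Av.\end{aligned}$$

The first term is at most $O_p(1)(\|\varphi-\varphi_0\|+T^{-1})\|v\|$ in absolute value, and the others are $o_p(\lambda)\|v\|_H$.

Next, let $Bv(z)=\int k(t,z)v(t)\,dt$ have a bounded kernel, with $t$ in a unit cube. Put

$$e(t,t')=\langle k(t,\cdot),k(t',\cdot)\rangle_T-\langle k(t,\cdot),k(t',\cdot)\rangle_Z.$$

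Then $E\|e\|_2^2=O(1/T)$, and $|\langle Bv,Bv'\rangle_T-\langle Bv,Bv'\rangle_Z|\le\|e\|_2\|v\|_2\|v'\|_2$. The choice $B=A$ proves (iii). The kernel $f(w,z)/f_Z(z)$, applied to $1\{y\le\varphi(x)\}-\tau$, shows that $\|M(\varphi)\|_T^2-\|M(\varphi)\|_Z^2=o_p(1)$ uniformly in $\varphi$. Part (iv) follows, since $|M|\le1$ and $\sup|\hat f-f|=o_p(1)$ implies $\sup_\varphi\|\hat M(\varphi)-M(\varphi)\|_\infty=o_p(1)$. *Q.E.D.*

**LEMMA A.2:** *Let $u$ be a nonrandom bounded function that vanishes outside $\mathcal Z$. Put $G(w,z)=\rho(w)u(z)$ and $G_h(s)=\int K(t)G(s-ht)\,dt$. Then*

$$\bar\tau\langle\zeta,u\rangle_T=\frac1T\sum_{t\le T}G(S_t)+R,\qquad(ER^2)^{1/2}\le\frac{C\|G_h-G\|_2}{\sqrt T}+o(\lambda^2)\|u\|_2.$$

PROOF: Write $\hat N=E\hat N+T^{-1}\sum_{i\le T^*}n_i$, where $n_i$ is centered, depends only on $S_i$, and satisfies $\|n_i\|_\infty\le Ch^{-d_Z}$. For $t\le T$, let

$$D_t(n)=\frac{n(Z_t)u(Z_t)}{f_Z(Z_t)}-\int nu\,dz.$$

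We have $\int\hat Nu\,dz=T^{-1}\sum_iG_h(S_i)$, and $G(S_i)=0$ for $i>T$. Therefore

$$R=\frac1T\sum_tD_t(E\hat N)+\frac1{T^2}\sum_{t,i}D_t(n_i)+\frac1T\sum_i(G_h-G)(S_i).$$

We bound the three terms in $L^2(P)$.

The first is an average of independent centered variables. Its norm is at most $CT^{-1/2}\|E\hat N\|_\infty\|u\|_2=o(\lambda^2)\|u\|_2$.

In the second, each summand has norm at most $Ch^{-d_Z}\|u\|_2$. For $t\ne i$, $D_t(n_i)$ has mean zero given $S_t$, and also given $S_i$. Two such summands are therefore uncorrelated unless they involve the same unordered pair. So the off-diagonal and diagonal parts both have norm at most $C\|u\|_2/(Th^{d_Z})=o(\lambda^2)\|u\|_2$.

The third has variance at most $C\|G_h-G\|_2^2/T$. By (A.1), its mean is

$$\int G(s)\Big[\int K(t)f(s+ht)\,dt-f(s)\Big]ds+\theta\int_{z\notin\mathcal Z}(G_h-G)f.$$

This is $O(h^m)\|u\|_2+O(T^{-1/2})\|G_h-G\|_2$, and (2.2) completes the proof. *Q.E.D.*

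### A.3. *Proof of Proposition 1*

*Step 1—Consistency.* Balls of $H$ intersect $\Theta$ in $L^2$-compact sets. When $\hat f_Z>0$ on $\mathcal Z$, $L_T$ is lower semicontinuous in $L^2$, so a minimizer exists w.p.a.1.

Put $q=\|\hat M(\hat\varphi)\|_T$. From $L_T(\hat\varphi)\le L_T(\varphi_0)$ and Lemma A.1(i),

$$q^2/\lambda+\|\hat\varphi\|_H^2\le\|\varphi_0\|_H^2+o_p(\lambda). \tag{A.3}$$

Hence $\hat\varphi$ lies in a fixed compact subset of $\Theta$ w.p.a.1, and $\|M(\hat\varphi)\|_Z=o_p(1)$ by Lemma A.1(iv). On this compact set, $\|M(\cdot)\|_Z$ is continuous and vanishes only at $\varphi_0$. Thus $\|\Delta\|=o_p(1)$, $\|A\Delta\|_Z=o_p(1)$ and $\|\Delta\|_H=O_p(1)$.

*Step 2—Linearization.* Since $\hat M(\hat\varphi)-\hat M(\varphi_0)=\int_0^1\hat A_{\varphi_0+t\Delta}\Delta\,dt$, Lemma A.1(i) and (ii) give

$$\hat M(\hat\varphi)=\zeta+A\Delta+r,\qquad\|r\|_\infty\le O_p(1)\|\Delta\|^2+o_p(\lambda)\|\Delta\|_H+o_p(\lambda^2). \tag{A.4}$$

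By Lemma A.1(iii), $\|A\Delta\|_Z\le\|A\Delta\|_T+o_p(\sqrt\lambda)\|\Delta\|$. Using (A.4) and $\sqrt\lambda\|\Delta\|\le\lambda+\|\Delta\|^2$, we get

$$\|A\Delta\|_Z\le q+o_p(\lambda)+O_p(1)\|\Delta\|^2. \tag{A.5}$$

*Step 3—Absorption.* Let $J=\|\Delta\|_H^2+\|A\Delta\|_Z$. If $\Delta\ne0$, take $\mu=\|A\Delta\|_Z$ in (3.1). By Step 1,

$$\|\Delta\|^2\le o_p(1)\,J. \tag{A.6}$$

Assumption 3 implies $\sum_j\langle\phi_j,\varphi_0\rangle_H^2/\nu_j<\infty$, so $|\langle\varphi_0,\Delta\rangle_H|\le C\|A\Delta\|_Z$ by the Cauchy–Schwarz inequality. Expand $\|\varphi_0+\Delta\|_H^2$ in (A.3), add $\|A\Delta\|_Z$ to both sides, and apply (A.5) and (A.6):

$$q^2/\lambda+J\le C\|A\Delta\|_Z+o_p(\lambda)\le Cq+o_p(\lambda)+o_p(1)\,J.$$

Since $Cq\le q^2/(2\lambda)+C^2\lambda/2$, it follows that $q^2/\lambda+J=O_p(\lambda)$. Together with (A.6), this proves all three claims. *Q.E.D.*

### A.4. *Proof of Proposition 2*

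*Step 1—The remainder.* Substituting (A.4) in (4.4) gives

$$\begin{aligned}\Delta(x)-\mathcal B_T(x)-\ell_T(x)={}&\big[\langle A\Delta,Av_x\rangle_Z-\langle A\Delta,Av_x\rangle_T\big]\\&-\langle r,Av_x\rangle_T-\langle\hat M(\hat\varphi),(\hat A_{\hat\varphi}-A)v_x\rangle_T.\end{aligned}$$

We bound the three terms uniformly in $x$, using (4.3) and Proposition 1.

- By Lemma A.1(iii), the first is $o_p(\lambda)\|\Delta\|\|v_x\|=o_p(\|\Delta\|)$.
- By Lemma A.1(iii), $\|Av_x\|_T=O_p(\lambda^{-1/2})$. By (A.4), $\|r\|_\infty\le o_p(\sqrt\lambda)(\|\Delta\|+\lambda)$. So the second is $o_p(\|\Delta\|+\lambda)$.
- By Lemma A.1(ii), the third is at most $O_p(\lambda)\big[\|\Delta\|\|v_x\|+o_p(\lambda)\|v_x\|_H\big]=o_p(\|\Delta\|+\lambda)$.

Hence

$$\|\Delta-\mathcal B_T-\ell_T\|_\infty\le o_p(1)(\|\Delta\|+\lambda). \tag{A.7}$$

*Step 2—The size of $\Delta$.* Apply Lemma A.2 with $u=Av_x$. The $G(S_t)$ are centered by (A.2), and $\|G_h-G\|_2\le C\|u\|_2$. So

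$$E\ell_T(x)^2\le C\sigma_T^2(x)(T^{-1}+\lambda^4)\le C\sigma_T^2(x)/T+C\lambda^3.$$

Integrating over $x$ gives $\|\ell_T\|=O_p(V_T^{1/2}+\lambda)$. Now take $L^2$ norms in (A.7), use (4.1) and $\lambda=O(\lambda^\delta)$, and move $o_p(1)\|\Delta\|$ to the left. This yields $\|\Delta\|=O_p(\lambda^\delta+V_T^{1/2})$. Inserting this in (A.7) proves the claim. *Q.E.D.*

### A.5. *Proof of Proposition 3*

*Step 1—Reduction to the linear term.* Write $\sigma=\sigma_T(x)$. The hypotheses give $\lambda^\delta+V_T^{1/2}=O(\sigma/\sqrt T)$. By Proposition 2, the first claim reduces to $\sqrt T\ell_T(x)/\sigma\xrightarrow{d}N(0,1)$. The second claim then follows from (4.1).

We also have $\sqrt T\lambda=O(\sigma)$ and $\sigma\le\lambda^{-1/2}$. Therefore $\sigma\to\infty$ and $\sqrt T\lambda^2\to0$.

Let $u=Av_x/\sigma$ on $\mathcal Z$ and $u=0$ elsewhere, so that $\|u\|_Z=1$. Lemma A.2 gives

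$$\frac{\sqrt T\,\ell_T(x)}\sigma=-\frac1{\sqrt T}\sum_{t\le T}\frac{G(S_t)}{\bar\tau}+O_p\big(\|G_h-G\|_2\big)+o_p(1). \tag{A.8}$$

*Step 2—The central limit theorem.* The kernel of $A$ has bounded $z$-derivatives up to order $m$ on $\mathcal Z$. Thus

$$\|u\|_{C^m(\mathcal Z)}\le C\|v_x\|/\sigma=O(1/\lambda). \tag{A.9}$$

By (A.2), the variables $G(S_t)/\bar\tau$ are i.i.d. with mean zero and variance one. By (A.9), they are bounded by $C/\lambda=o(\sqrt T)$. Lindeberg's condition holds, so the first term in (A.8) converges to $N(0,1)$.

*Step 3—The smoothing error.* It remains to prove $\|G_h-G\|_2\to0$. By Minkowski's inequality and the product form of $G$,

$$\|G_h-G\|_2\le C\sup_{|t|\le Ch}\|\rho(\cdot-t)-\rho\|_2+C\sup_{|t|\le Ch}\|u(\cdot-t)-u\|_2.$$

The first supremum tends to zero, because $\rho$ is a fixed element of $L^2(\mathbb R^2)$.

For the second, let $\psi\in C^1[0,1]$ be extended by zero, and let $|t|\le1$. Treating the two end intervals separately and using (2.1), we get

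$$\|\psi(\cdot-t)-\psi\|_2^2\le t^2\|\nabla\psi\|^2+2|t|\|\psi\|_\infty^2\le5|t|\big(\|\psi\|^2+\|\nabla\psi\|^2\big).$$

Shifting one coordinate at a time, we bound the square of the second supremum by $Ch\|u\|^2_{W^{1,2}(\mathcal Z)}$. On a cube, the Sobolev norms satisfy the interpolation inequality

$$\|u\|_{W^{1,2}}\le C\|u\|_{W^{m,2}}^{1/m}\|u\|_2^{1-1/m}$$

(Adams and Fournier (2003, Theorem 5.2)). By (A.9), the bound is therefore $O(h\lambda^{-2/m})$. It tends to zero because $h^m=o(\lambda^2)$. *Q.E.D.*

### A.6. *Proof of Proposition 4*

*Step 1—Part (i).* Put $\|\varphi\|_\lambda^2=\|A\varphi\|_Z^2+\lambda\|\varphi\|_H^2$, so that $\|\varphi\|^2\le\|\varphi\|_\lambda^2/\Gamma(\lambda)$. The functions $e_j=\phi_j/\sqrt{\lambda+\nu_j}$ are orthonormal for this norm, so $\|e_j\|^2\le1/\Gamma(\lambda)$. Since $|A\varphi(z)|\le C\|\varphi\|$, Bessel's inequality gives $\sum_jAe_j(z)^2\le C/\Gamma(\lambda)$ for each $z$. Hence

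$$TV_T=\sum_j\|Ae_j\|_Z^2\|e_j\|^2\le C/\Gamma(\lambda)^2.$$

Under the additional conditions, $V_T/\lambda^2\le C/(T\lambda^{2+2a})\to0$. So $\lambda^{2\delta}/V_T\to\infty$ for every $\delta\le1$.

*Step 2—The model for part (ii).* Take $d_Z=l=1$, $m=6$, and any kernel satisfying Assumption A.2. Let $b$ and $\chi$ be smooth, nonnegative and compactly supported, with $b>0$ exactly on $(0,1)$ and $\chi>0$ on $[0,1]$. Give $(X,Z^*)$ a density proportional to $b(x)k(z-x)\chi(z)$, where

$$k(t)=1+\frac12\sum_{n\ge1}n^{-8}\cos(2\pi nt)>0.$$

Let $Y=\varphi_0(X)+\varepsilon$, with $\varepsilon$ independent of $(X,Z^*)$. Its density $f_\varepsilon$ is smooth and positive exactly on $(-1/4,1/4)$, and its distribution function satisfies $F_\varepsilon(0)=\tau$. Then

$$A\varphi=f_\varepsilon(0)E[\varphi(X)\mid Z],\qquad M(\varphi)=E\big[F_\varepsilon(\varphi(X)-\varphi_0(X))-\tau\mid Z\big].$$

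With $c_n$ denoting Fourier coefficients on $[0,1]$, every bounded $\psi$ satisfies

$$\big\|E[\psi(X)\mid Z]\big\|_Z^2\asymp\sum_{n\in\mathbb Z}(1+n^2)^{-8}|c_n(b\psi)|^2. \tag{A.10}$$

So Assumptions 1 and 2 hold with $\Theta=\{\varphi\in H:\|\varphi-\varphi_0\|\le1\}$.

The operator $A$ does not depend on $\varphi_0$, and $A^*A$ has dense range. Choose $\varphi_0$ in this range with $\|\varphi_0-1/2\|_\infty<1/4$. Then Assumption 3 holds with $\delta=1$. By the definition of $A^*$, the function $\varphi_0$ is a weak solution of $\varphi_0-\nabla^2\varphi_0=\psi$ for some $\psi\in C^6[0,1]$. Hence $\varphi_0\in C^6[0,1]$, and Assumption A.1 holds.

*Step 3—A lower bound on the variance.* Consider the $j$-dimensional space of those $\varphi$ for which $b\varphi$ is a combination of $\sin(3\pi i(x-1/3))$, $1\le i\le j$, on $[1/3,2/3]$, and is zero elsewhere. On this space,

$$\|\nabla(b\varphi)\|+\|\varphi\|_H\le Cj\|b\varphi\|.$$

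Jensen's inequality in (A.10) gives $\|A\varphi\|_Z^2\ge cj^{-16}\|b\varphi\|^2$. By the min–max principle, $\nu_j\ge cj^{-18}$. So the number $N$ of eigenvalues $\nu_j\ge\lambda$ is at least $c\lambda^{-1/18}$ for small $\lambda$.

By a dimension count, the span of $\phi_1,\dots,\phi_N$ contains some $\varphi\ne0$ with $c_n(b\varphi)=0$ for $|n|\le N/4$. For this $\varphi$, the Cauchy–Schwarz inequality and (A.10) give

$$\|\varphi\|^2\le\|A\varphi\|_Z^2\sum_{j\le N}\frac{\|\phi_j\|^2}{\nu_j}\le CN^{-16}\|\varphi\|^2\cdot4TV_T.$$

Thus $TV_T\ge c\lambda^{-8/9}$. Take $\eta=1/8$ and $\gamma\in(9/26,3/8)$. Then Assumption 4 holds, and $\lambda^2/V_T\le CT\lambda^{26/9}\to0$. *Q.E.D.*
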